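# How Far Prime Proofs Reach: Unavoidable Branching in Derivations from Łukasiewicz's Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A condensed detachment proof from a single axiom is *prime* if every step has the axiom as one of its premises. Wernhard and Bibel found such a proof at the core of Meredith's derivation from Łukasiewicz's shortest implicational axiom, and they used prime proofs to generate lemmas. We determine the limits of this idea for that axiom, for proofs of any size. The formulas with a prime proof are characterized exactly and can be recognized in polynomial time. Each Tarski-Bernays axiom needs exactly one step with two derived premises. For every n, an explicit tautology of size O(n) needs exactly n such steps in its proof tree even if all theorems with a prime proof are supplied as axioms. In particular, Frege's axiom has no proof with Horton-Strahler number 2, whereas 3 suffices for every implicational tautology, with a linear increase in tree size. These bounds depend on the axiom: we construct another single axiom from which every implicational tautology has a prime proof.

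## 1 Introduction

Proof search by enumeration of proof structures becomes much cheaper if the structures are restricted. A particularly strong restriction admits only chains, in which each step combines the previous result with the axiom. Wernhard and Bibel [13, 14] call such proofs *prime*. They observed that 17 of the 31 distinct steps in Meredith's derivation of the hypothetical syllogism from Łukasiewicz's axiom form a prime proof. Their lemma generation method *PrimeCore* rests on this observation. They also shortened proofs with a table of the 12,090 most general theorems of prime proofs of size up to 20.

How much would a larger table, or an infinite one, achieve? Would the syllogism eventually appear in it? If not, would chains suffice once the table is added to the axiom? The earlier results known to us [12–14] come from enumerations up to a size bound, which cannot give a negative answer to these questions.

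We answer them for proofs of unbounded size. Call a step a *branching* if neither premise is a leaf of the proof tree.

1. Whether a formula has a prime proof from Łukasiewicz's axiom is a reachability question on pairs of its subformulas (Theorem 7).
2. The syllogism has no prime proof, but one branching suffices. Its iterated versions need linearly many branchings, and we determine the exact number (Theorem 10).
3. Linearly many branchings can remain necessary when the whole infinite table is supplied (Theorem 11).
4. One more round suffices: two lemmas obtained by chains from the table make chains complete (Theorem 12).

Together, the last two results show that the least Horton-Strahler number sufficient for all theorems of Łukasiewicz's axiom is exactly 3.

Section 2 fixes the setting and the measures. Section 3 analyzes chains and characterizes their theorems. The lower bounds and matching constructions follow in Sect. 4. Section 5 gives the general upper bound and a single axiom that needs no branching. Section 6 returns to Meredith's proof, and Sect. 7 lists open questions. All proofs are in Appendix A.

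## 2 Relating Prime Proofs with General Proof Trees

Formulas are built from variables with →, which associates to the right. The following ones have names.

| Nickname | Formula |
|---|---|
| *Id* | p→p |
| *Simp* | p→q→p |
| *Peirce* | ((p→q)→p)→p |
| *Syll* | (p→q)→(q→r)→p→r |
| *Comp* | (q→r)→(p→q)→p→r |
| *Frege* | (p→q→r)→(p→q)→p→r |
| *Łukasiewicz* | ((p→q)→r)→(r→p)→s→p |

The formulas derivable from *Łukasiewicz* by substitution and detachment are exactly the classical implicational tautologies [8]. Except in Theorem 13, it is our only axiom.

**Notation.** We write

X(R,P,S) := (R→P)→S→P

and call such a formula an *X-formula*. The *axiom instances* are then the formulas ((P→Q)→R)→X(R,P,S). The letter Λ always denotes an axiom instance.

As in [13], proof structures are *D-terms*, built from the constant 1 and the binary symbol D. The term 1 *proves* every axiom instance. The term D(d,e) proves B if, for some A, d proves the major premise A→B and e proves the minor premise A. Thus a D-term proves exactly the instances of its most general theorem, if it has one. Its *tree size* is the number of occurrences of D, and its *compacted size* is the number of its distinct compound subterms. It is *prime* if these sizes agree. A *prime theorem* is a formula proven by a prime D-term.

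**Definition 1.** (i) The *rank* of 1 is 0. The rank of D(d,e) is the larger of the ranks of d and e if they differ, and their common rank plus one otherwise. (ii) For k ≥ 1, a *k-branching* is an occurrence of a subterm D(d,e) in which both d and e have rank at least k. A *branching* is a 1-branching. (iii) Th_k(m) is the set of formulas that have a proof with at most m k-branchings.

A D-term has rank at most k exactly if it has no k-branching. A compound D-term with m branchings contains D(1,1) exactly m+1 times, so its tree size exceeds its compacted size by at least m. Without branchings, all its compound subterms have different heights. Hence being prime, having no branching, and having rank at most 1 are equivalent. The proofs of rank at most 2 are the chains whose side premises have prime proofs.

The rank is the Horton-Strahler number. It counts the intermediate results that must be stored to evaluate a tree [6]. In tree-like resolution it corresponds to clause space, which is unbounded [7], and its lowest level is input resolution [4]. For Hilbert-style systems it is folklore that some constant number of stored formulas suffices (cf. [1]). This does not determine the constant for a given axiom, or what can be proven below it.

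## 3 Chains and Their Theorems

### 3.1 What Chains Can Do

The axiom can enter a step as the major or as the minor premise.

**Definition 2.** A set Π of formulas is *chain-closed* if it contains all axiom instances and satisfies:

- (Maj) If (P→Q)→R ∈ Π, then X(R,P,S) ∈ Π for all S.
- (Min) If Λ→B ∈ Π, then B ∈ Π.

Every Th_k(m) is chain-closed. The least chain-closed set is Th₁(0), the set of prime theorems.

**Definition 3.** (i) The *tails* of G are the formulas reached from G by zero or more steps from S→B to B. (ii) The *parts* of G are the formulas reached if steps from X(R,P,S) to R are also allowed. (iii) G is *X-shaped* if it has the form X(R,P,S) or T→X(R,P,S).

An assignment that falsifies G falsifies all its parts. Indeed, X(A,B,S) is equivalent to A ∨ B when S is true. We use this disjunction to treat a line of a chain as a pair of formulas.

**Definition 4.** Let Π be chain-closed. (i) A ‖ B means that X(A,B,S) ∈ Π for all S. (ii) A finite set Γ of formulas is *settled* for Π if U ‖ V holds whenever every member of Γ is a part of U or of V.

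Parts of parts are parts. So if Γ′ is settled and each of its members is a part of a member of Γ, then Γ is settled. We use this without further mention.

**Lemma 5.** *Let Π, Π′ and Π″ be chain-closed.*

*(i) If A and A→B are parts of members of Γ, then Γ is settled for Π.*

*(ii) Let {G} be settled for Π. If G is X-shaped, then G ∈ Π. In any case, M := (Λ→G)→Λ→G is a prime theorem and M→Λ→Λ→G ∈ Π.*

*(iii) Suppose that M ∈ Π′ and M→N ∈ Π″ always imply N ∈ Π. Let B be a part of a member of Γ. If Γ ∪ {A→B} is settled for Π′ and Γ ∪ {A} is settled for Π″, then Γ is settled for Π.*

The lemma describes a tableau calculus in which Γ lists formulas assumed false. Item (i) closes a tableau branch without any branching in the proof. Item (iii) distinguishes whether A is true or false, like the bivalence rule of the calculus KE [5], at the price of at most one branching. We call it a *split on A over B*. Item (ii) extracts the goal. If the goal is not X-shaped, this takes one detachment with a prime minor premise and two (Min) steps.

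### 3.2 Characterizing the Prime Theorems

Chains can also assemble new false formulas, but only in restricted ways.

**Definition 6.** (i) The *link relation* ∼_G of a formula G is the least symmetric relation ∼ that contains the *initial link* R ∼ (S→P) for every part X(R,P,S) of G and satisfies, for all Q:

- (L1) If (S→A) ∼ B, then A ∼ B.
- (L2) If A ∼ B, then ((B→Q)→A) ∼ B.
- (L3) If A ∼ (S→B), then ((B→Q)→A) ∼ (S→B).

(ii) The set cl(G) consists of the parts of G and the formulas that occur as one side of a link. (iii) A *clash* of G is a formula H such that cl(G) contains both H and some H→E.

**Theorem 7.** *A formula has a prime proof from Łukasiewicz's axiom if and only if it is X-shaped and has a clash. This can be decided in polynomial time.*

There are 2ⁿ⁻¹ prime D-terms of size n ≥ 1, and the formulas along a chain may be much larger than its goal. By Theorem 7, one search through pairs of subformulas of the goal decides whether any chain, of any length, proves it.

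## 4 Lower Bounds on Branching

Changing the truth value of a single subformula is a familiar way to obtain linear lower bounds on the number of proof lines (see [3]). Here the change must be one that no chain can detect, however long. We therefore spread it over an infinite family of formulas.

**Definition 8.** Let g = x→B, where x is a variable. (i) Φ(g) is the least set that contains g and, with R→P, also X(R,P,S) for all S. (ii) A *g-valuation* extends an assignment that makes x true. It makes A→C true if and only if A is false, C is true, or A→C ∈ Φ(g).

**Lemma 9.** *The formulas true under a g-valuation form a chain-closed set.*

A proof of a formula that is false under such a valuation must therefore pass from truth to falsehood at a branching. For n ≥ 1 define

Syll_n := (p₀→p₁)→(p₁→p₂)→⋯→(p_n→p_{n+1})→p₀→p_{n+1},

Frege_n := (p→q₁→⋯→q_n→r)→(p→q₁)→⋯→(p→q_n)→p→r.

For n = 1 these are *Syll* and *Frege*.

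**Theorem 10.** *The least number of branchings in a proof from Łukasiewicz's axiom is 1 for each of Simp, Peirce and Syll. For Syll_n with n ≥ 2 it is n+1.*

So no table of prime theorems contains *Syll*. Relaxing primality, by letting the tree size exceed the compacted size by a fixed constant, still gives an incomplete class of proofs.

**Theorem 11.** *For n ≥ 1, the least number of 2-branchings in a proof of Frege_n from Łukasiewicz's axiom is n. In particular, Frege has no proof of rank at most 2.*

Suppose that all prime theorems are supplied as additional axioms. Replacing the leaves of a proof from these axioms by prime proofs gives a proof from *Łukasiewicz*. Each of its 2-branchings was a step with two derived premises. Conversely, maximal prime subproofs can be contracted to leaves. Hence Frege_n needs exactly n steps with two derived premises in this setting. This bounds what any choice of prime lemmas, including *PrimeCore* with any parameter, can save a prover in branchings.

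## 5 Reducing the Rank by Rearranging Proofs

*Comp* is the principal type of the combinator **B**. Combinators can flatten a tree of applications into a sequence, as in Barker's language Jot [2] and in work of Okasaki [10]. Wernhard [11] uses them to restructure condensed detachment proofs. The next theorem combines this known flattening with a proof of *Comp* of rank 2, which Lemma 5 provides.

**Theorem 12.** *There is a constant c such that every formula with a proof of tree size t from Łukasiewicz's axiom has one of rank at most 3 and tree size at most c(t+1). This proof is a chain that starts from Id and uses only the axiom and Comp as side premises.*

By Theorem 11, the value 3 cannot be lowered. It can be lowered by changing the axiom. Let σ₁,…,σ₆ be copies of u→*Łukasiewicz*, where u is a new variable, each copy in its own fresh variables. In the spirit of Tarski's packaging of axioms (see [14, Sect. 2.2]), define

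*Pack* := ((k₁→k₂→k₃→b)→w) → (σ₁→σ₂→σ₃→a→b) → (σ₄→σ₅→σ₆→a) → w.

**Theorem 13.** *Pack is a tautology. Every formula with a proof of tree size t ≥ 1 from Łukasiewicz's axiom has a prime proof of size 2t+5 from the single axiom Pack. Hence the prime theorems of Pack are exactly the implicational tautologies.*

## 6 Meredith's Proof Revisited

Unfolded to a tree, Meredith's proof of *Syll* ([9], reproduced in [13, Fig. 3]) has 31 branchings and rank 4. Table 1 applies Theorem 7 to the lines of his derivation. Formulas are in Łukasiewicz's notation, where Cpq stands for p→q.

| Lines | Prime theorem? | Reason |
|---|---|---|
| 2, 4, 6, 7, 9 | yes | clash p |
| 3, 5 | yes | clash q |
| 1, 8, 10 | yes | clash CCpqr |
| 13 (CCCCpqrsCCsqCpq) | yes | clash CCCpqrs |
| 16 (CCpqCCCprqq) | yes | clash CCprq |
| 12, 17 | no | no clash |
| 11, 14, 15, 18, 19 | no | not X-shaped |

*Table 1. The prime theorems among Meredith's lines.*

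Meredith obtains *Syll* from lines 13 and 16 in three steps. Both lines turn out to be prime theorems, although he reaches them through formulas that are not.

The optimal single branching can be written down as well. Let T := *Syll*→q and

M := X(p→q, T→q, T),  N := T→T→T→q.

Both M and M→N are X-formulas. The first has the clash p→q and the second has the clash p, so both are prime theorems. One detachment gives N, and a chain leads from N to *Syll* by Lemma A.1(a), (c) and (e).

## 7 Conclusion

For Łukasiewicz's axiom, chains prove a class of formulas that can be recognized in polynomial time. Chains over these formulas reach the Tarski-Bernays axioms but miss *Frege*, and a third level reaches every implicational tautology. The analysis also yields a derivation of the Tarski-Bernays axioms that needs no search.

Three questions remain open. We do not know the complexity of deciding whether a formula has a proof of rank at most 2. Our constructions do not minimize size, so the shortest proof of *Syll* with one branching is unknown. Finally, we count branchings in the proof tree. For the number of distinct branching subterms, Theorems 10 and 11 give only logarithmic lower bounds.

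## References

1. Alekhnovich, M., Ben-Sasson, E., Razborov, A.A., Wigderson, A.: Space complexity in propositional calculus. SIAM J. Comput. 31(4) (2002)
2. Barker, C.: Iota and Jot: the simplest languages? Online note (2001)
3. Buss, S.R.: Some remarks on lengths of propositional proofs. Arch. Math. Logic 34 (1995)
4. Chang, C.L.: The unit proof and the input proof in theorem proving. J. ACM 17(4) (1970)
5. D'Agostino, M., Mondadori, M.: The taming of the cut. J. Log. Comput. 4(3) (1994)
6. Esparza, J., Luttenberger, M., Schlund, M.: A brief history of Strahler numbers. In: LATA 2014
7. Esteban, J.L., Torán, J.: Space bounds for resolution. Inf. Comput. 171(1) (2001)
8. Łukasiewicz, J.: The shortest axiom of the implicational calculus of propositions. Proc. Royal Irish Academy 52, Sect. A (1948)
9. Meredith, C.A., Prior, A.N.: Notes on the axiomatics of the propositional calculus. Notre Dame J. Formal Logic 4(3) (1963)
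10. Okasaki, C.: Flattening combinators: surviving without parentheses. J. Funct. Program. 13(4) (2003)
11. Wernhard, C.: Generating compressed combinatory proof structures. arXiv:2209.12592 (2022)
12. Wernhard, C.: Generating theorems by generating proof structures (extended version). arXiv:2602.15511 (2026)
13. Wernhard, C., Bibel, W.: Learning from Łukasiewicz and Meredith: Investigations into proof structures (extended version). arXiv:2104.13645 (2021)
14. Wernhard, C., Bibel, W.: Investigations into proof structures. J. Autom. Reasoning 68 (2024). arXiv:2304.12827

## A Proofs

### A.1 Proofs for Section 3.1

Fix a chain-closed set Π. Two abbreviations serve to keep a formula W available as a part. For any A, and for an X-formula Z = X(R,P,S), put

W∗A := X(W, A, W→A) = (W→A)→(W→A)→A,

Z^W := X(W, S→P, R→P) = (W→S→P)→Z.

Both have the part W. The first has the tail A and the second has the tail Z.

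**Lemma A.1.**

- *(a) If (B→Q)→A ∈ Π, then A ‖ B.*
- *(b) If R ‖ (S→P), then X(R,P,S) ∈ Π.*
- *(c) If ((B→Q)→A) ‖ B, then A ‖ B. Hence (W∗A) ‖ W implies A ‖ W.*
- *(d) The relation ‖ is symmetric. If A ‖ B, where A is a tail of U and B is a tail of V, then U ‖ V.*
- *(e) Let Y = T→X(R,P,S), and suppose ((P→Q)→R) ‖ Y or R ‖ Y. Then Y ∈ Π. If moreover T = W→C, then X(R,P,S) ‖ W.*
- *(f) (A→B) ‖ A.*

*Proof.* Item (a) restates (Maj). Applied to X(A,B,S), it gives

(1) A ‖ B implies (S→B) ‖ A for all S.

The formula X((P→Q)→R, X(R,P,S), Λ) has the form Λ′→Λ→X(R,P,S), with Λ′ an axiom instance. Two (Min) steps therefore give

(2) ((P→Q)→R) ‖ X(R,P,S) implies X(R,P,S) ∈ Π.

(b) From R ‖ (S→P), fact (1) yields X(R,P,S) ‖ R and then ((P→Q)→R) ‖ X(R,P,S). Apply (2). Combining (b) with (a), we also obtain

(3) R ‖ (S→P) implies (S→P) ‖ R.

(c) Let A′ = (B→Q)→A and let S be arbitrary. From A′ ‖ B, facts (1), (3), (1), (3) yield in turn

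(S→B) ‖ A′,  A′ ‖ (S→B),  X(A,B,S) ‖ A′,  A′ ‖ X(A,B,S).

By (2), X(A,B,S) ∈ Π. The second claim is the first applied twice.

(d) From A ‖ B we get ((A→Q)→B) ‖ A by (1), and B ‖ A by (c). The claim about tails follows from symmetry and (1).

(e) By (d), the second hypothesis implies the first. Then (b) gives X((P→Q)→R, X(R,P,S), T) ∈ Π. This formula has the form Λ→Y, so Y ∈ Π. The last claim follows by (a).

(f) Let C = A→B. For every S, the formula (C→C)→X(C,A,S) is an axiom instance. By (a), X(C,A,S) ‖ C. By (1), (C→C) ‖ X(C,A,S). By (2), X(C,A,S) ∈ Π. ∎

Below we use symmetry tacitly. A part lies at *depth* i if it can be reached with exactly i steps from an X-formula X(R,P,S) to R. The parts at depth 0 are the tails.

**Lemma A.2.** *If A is a part of U and A→B is a part of V, then U ‖ V.*

*Proof.* Let the depths be i and j. We use induction on (i+j, i), ordered lexicographically, for all A, B, U, V at once.

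If i > 0, then U has a tail Z = X(R,P,S) such that A lies at depth i−1 in R. The formula A→B lies at depth j+1 in Z^V. By induction, R ‖ Z^V. So Z ‖ V by (e), and U ‖ V by (d).

If i = 0, then by (d) it suffices to show A ‖ V. For j = 0 this follows from (f) and (d). For j > 0, V has a tail Z = X(R,P,S) such that A′ := A→B lies at depth j−1 in R. The formula A′→Z lies at depth 0 in itself. The induction hypothesis for A′ and A′→Z gives R ‖ ((A→B)→Z). So Z ‖ A by (e), and V ‖ A by (d). ∎

Say that W *covers* Γ if all members of Γ are parts of W.

**Lemma A.3.** *If A ∈ Γ and A ‖ W holds for all W that cover Γ, then Γ is settled.*

*Proof.* We first show U ‖ W for all U with part A and all W that cover Γ, by induction on the depth of A in U. At depth 0, use the hypothesis and (d). Otherwise U has a tail Z = X(R,P,S) such that A lies at smaller depth in R. Since Z^W covers Γ, we have R ‖ Z^W. Hence Z ‖ W by (e), and U ‖ W by (d).

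Now let each member of Γ be a part of U or of V. We may assume that A is a part of U. As U∗V covers Γ, we have (U∗V) ‖ U. By (c), V ‖ U. ∎

**Proof of Lemma 5.** (i) The set {A, A→B} is settled by Lemmas A.2 and A.3.

(ii) If G = T→X(R,P,S), then R ‖ G because {G} is settled, so G ∈ Π by (e). If G is an X-formula, apply this to Λ→G and use (Min).

For arbitrary G, the X-formula M = X(Λ,G,Λ) has the parts Λ and Λ→G. By (i) and the case just treated, it belongs to every chain-closed set. The formula

M→Λ→Λ→G = X(Λ→G, Λ→G, Λ)

is an X-formula with part G, so it belongs to Π.

(iii) We may assume B ∈ Γ. By Lemma A.3 it suffices to show B ‖ W, with respect to Π, for each W that covers Γ. Put

T = W→B,  Y = W∗B = T→T→B,  C = X(A,B,T),  M = C→Y = X(A→B, T→B, T).

The formula Y covers Γ. Hence (A→B) ‖ Y holds with respect to Π′, and (b) gives M ∈ Π′. Since A is a part of C, we have C ‖ Y with respect to Π″. Thus X(C,Y,T) = M→T→Y is in Π″.

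It follows that T→Y = (W→B)→Y is in Π. By (a), Y ‖ W, and by (c), B ‖ W. ∎

### A.2 Proofs for Section 3.2

**Lemma A.4.**

*(i) Every member of cl(G) is a part of G or has the form (B→Q)→A with A ∼_G B.*

*(ii) If X(R,P,S) ∈ cl(G), then R ∼_G (S→P), and ((P→Q)→R) ∼_G X(R,P,S) for all Q.*

*(iii) If F ∈ cl(G), then cl(F) ⊆ cl(G).*

*(iv) If H is a shortest clash of G and H→E ∈ cl(G), then H→E is a part of G.*

*Proof.* (i) By induction on the derivation of a link, all tails of its two sides have the stated property. For initial links they are parts. Rule (L1) creates no new tail. The only new tail created by (L2) or (L3) is (B→Q)→A, and A ∼_G B holds in both cases.

(ii) The first link is initial if X(R,P,S) is a part of G. Otherwise it is given by (i). Rule (L3) yields ((P→Q)→R) ∼_G (S→P). Applied with the sides exchanged, it then yields X(R,P,S) ∼_G ((P→Q)→R).

(iii) By (L1) and (ii), cl(G) contains all parts of F. By (ii), the initial links of F are links of G.

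(iv) Otherwise (i) gives H = B→Q with B ∈ cl(G), and B is a shorter clash. ∎

The rules for links have one premise each, so every link derives from a single initial link.

**Lemma A.5.** *Let Σ be a set of formulas that contains all variables and is closed under subformulas. Let πA be the longest tail of A in Σ. If U ∼ V derives from U₀ ∼ V₀ by symmetry and (L1)–(L3), then πU ∼ πV derives from πU₀ ∼ πV₀ through links with both sides in Σ.*

*Proof.* Apply π to each step. A symmetry step remains one. An (L1) step remains one if S→A ∈ Σ, and otherwise it leaves the projected pair unchanged. An (L2) or (L3) step leaves the projected pair unchanged if (B→Q)→A ∉ Σ.

If (B→Q)→A ∈ Σ, then A, B ∈ Σ. An (L2) step then remains one. In an (L3) step, π(S→B) is S→B or B, and the step becomes an instance of (L3) or (L2), respectively. ∎

**Proof of Theorem 7.**

*Part I. Necessity.* We show that the X-shaped formulas with a clash form a chain-closed set.

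An axiom instance is X-shaped, and its antecedent is a clash by Lemma A.4(ii). In a (Maj) step from F to G, the formula G is an X-formula. Moreover cl(F) ⊆ cl(G) by Lemma A.4(ii) and (iii), so clashes are preserved.

For (Min), let F = Λ→G be X-shaped and have a clash. Write Λ = A→Z, with A = (P→Q)→R and Z = X(R,P,S). Either G is an X-formula, or F is one, in which case G = T→Z for some T. So G is X-shaped.

Let H be a shortest clash of F. By Lemma A.4(iv), some H→E is a part of F. If Λ were in cl(F), then A would be a clash of F by Lemma A.4(ii). So H ≠ Λ, and therefore H→E ≠ F.

If F is not an X-formula, then cl(F) = cl(G) ∪ {F}. Since neither H nor H→E equals F, the formula H is a clash of G.

Suppose then that F = X(A,Z,T). Its parts are F, the parts of G and the parts of A. Since Z is a part of G, Lemma A.4(ii) gives A ∼_G Z. By Lemma A.4(iii), all parts of F other than F lie in cl(G). In particular H→E ∈ cl(G). It is even a part of G: otherwise Lemma A.4(i) would give a clash shorter than H in cl(G) ⊆ cl(F). So H is a proper subformula of G.

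It remains to show H ∈ cl(G). This is clear if H is a part of F. By Lemma A.4(ii), it also holds if H is a side of a link that derives from the initial link of a part other than F.

In the remaining case, H is a side of a link derived from A ∼ G. Apply Lemma A.5, taking for Σ the formulas that do not have G as a subformula. Then πH = H and πG = Z. From A ∼_G Z and (L1) we get πA ∼_G πG. Hence H ∈ cl(G).

*Part II. Sufficiency.* Let Π be the set of prime theorems, and let G be X-shaped and have a clash. By Lemma A.4(iv), G has a part K = H→E with H ∈ cl(G). By Lemma 5(ii) it suffices to show that {G} is settled. If H is a part of G, this is Lemma 5(i). Otherwise H is a side of a link derived from R₀ ∼ (S₀→P₀), where X(R₀,P₀,S₀) is a part of G.

Call a pair (A,B) *good* if U ‖ V holds whenever A is a tail of U, B is a tail of V, and K is a part of U or of V. This notion is symmetric. Every pair (H,B) is good, since {H,K} is settled. We need two facts.

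(4) If ((B→Q)→A, S→B) is good, then {K, X(A,B,S)} is settled.

To see this, let Z = X(A,B,S) and let W cover {K,Z}. The formula Z^W has the tail S→B and the part K. So ((B→Q)→A) ‖ Z^W, and Lemma A.1(e) gives Z ‖ W. Now Lemma A.3 applies. A special case of (4) is:

(5) If {K, (B→Q)→A} is settled, then {K, X(A,B,S)} is settled for every S.

We claim that for each of (L1)–(L3), the premise is good whenever the conclusion is. For (L1) this is immediate.

For (L3), assume that ((B→Q)→A, S→B) is good. Let U and V have the tails A and S→B, and let K be a part of one of them. By Lemma A.1(c), in proving U ‖ V we may replace U by (V→Q)→U, or V by (U→Q)→V, any number of times. We may thus assume U = U_k and V = V_k for one and the same k ≥ 1, where

U₀ = A,  V₀ = B,  U_i = A_i→U_{i−1},  V_i = B_i→V_{i−1},  B₁ = S.

Put B_{k+1} = U→V, and put Z_i = X(U_i, V_i, B_{i+1}) for 0 ≤ i ≤ k. By (4), {K,Z₀} is settled.

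Suppose that {K,Z_i} is settled and i < k. Since Z_i = (U_i→V_i)→V_{i+1}, fact (5) shows that {K,Z′} is settled, where

Z′ = X(V_{i+1}, U_i, A_{i+1}) = (V_{i+1}→U_i)→U_{i+1}.

By (5) again, {K,Z_{i+1}} is settled. So {K,Z_k} is settled. Now Z_k = U∗V has the part K, whence (U∗V) ‖ U. Lemma A.1(c) gives V ‖ U, as required.

For (L2), assume that ((B→Q)→A, B) is good. Then ((B→Q)→A, S→B) is good for every S, and by the previous case so is (A, S→B). Let U and V have the tails A and B, with K a part of one of them. The formula (U→Q)→V has a tail of the form S→B. So ((U→Q)→V) ‖ U, and V ‖ U by Lemma A.1(c). This proves the claim.

Following the derivation of the link backwards, we find that (R₀, S₀→P₀) is good. Then so is ((P₀→Q)→R₀, S₀→P₀). By (4), {K, X(R₀,P₀,S₀)} is settled. Both members are parts of G, so {G} is settled.

*Part III. Complexity.* By Lemma A.4(iv), it suffices to test whether H ∈ cl(G) for some part H→E of G. All parts, all such H, and both sides of every initial link are subformulas of G. Apply Lemma A.5, taking for Σ the subformulas of G and all variables. It shows that H is a side of a link exactly if it is a side of a link derived through pairs of subformulas of G. This is reachability in a graph with quadratically many vertices, whose edges can be recognized in polynomial time. ∎

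### A.3 Proofs for Section 4

Let g = x→B. The following properties are immediate from Definition 8.

- (Φ1) The antecedent of each member of Φ(g) other than g is again a member. Hence all members have true antecedents under a g-valuation. Also, g is recovered from any member by taking antecedents repeatedly, so the sets Φ(g) for different g are disjoint.
- (Φ2) B is a tail of the consequent of every member of Φ(g).

Under a g-valuation, a false implication has a true antecedent and a false consequent. In particular, a formula with a true tail is true.

**Proof of Lemma 9.** Suppose that X(R,P,S) is false. Then R→P is true and P is false. Moreover R→P ∉ Φ(g), since otherwise X(R,P,S) ∈ Φ(g). So R is false.

As P is false, P→Q is true, and P→Q ∉ Φ(g) by (Φ1). The formula (P→Q)→R differs from g, so by (Φ1) it is not in Φ(g) either. It is therefore false. This establishes (Maj), and it shows that no axiom instance is false.

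For (Min), let Λ→C be true. If Λ→C ∉ Φ(g), then C is true because Λ is. Otherwise write Λ = A→Z. As Λ→C differs from g, we have Λ ∈ Φ(g) and C = S→Z for some S. Since Λ also differs from g, the formula A is in Φ(g) and thus true. By (Maj), Z is true, and so is C. ∎

**Proof of Theorem 10.**

*Lower bounds.* *Simp* and *Peirce* are not X-shaped, so they need a branching by Theorem 7.

Take a proof of G = Syll_n. Label its nodes with formulas so that the root carries G, the leaves carry axiom instances, and each inner node follows from its children by detachment.

For 0 ≤ i < n, let g_i = p_i→p_{i+1}, and let v_i be the g_i-valuation that makes p_j true exactly for j ≤ i. Other variables receive arbitrary values. All the formulas p_j→p_{j+1} and p₀ are true under v_i, and p_{n+1} is false. By (Φ2), the members of Φ(g_i) end in the variable p_{i+1} ≠ p_{n+1}, so none is a tail of G. Hence G is false under v_i.

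Since the leaves are true, some node is false while both its children are true. By Lemma 9 it is a branching. Its major premise lies in Φ(g_i), so its conclusion ends in p_{i+1}. We obtain n different branchings, whose conclusions end in p₁,…,p_n.

For n ≥ 2, G is not X-shaped. Consider the branching nearest to the root. Only (Maj) and (Min) steps lead from it to the root. A (Maj) step produces an X-formula, and both kinds of steps preserve being X-shaped, as seen in Part I above. So all these steps are (Min) steps. The conclusion of this branching therefore ends in p_{n+1}, and it is an additional branching.

*Upper bounds.* We show by induction on i ≤ n that {G,p_i} is settled for Th₁(i). For i = 0, apply Lemma 5(i) to p₀ and the tail p₀→p_{n+1}.

For the step, split {G,p_{i+1}} on p_i over p_{i+1}. The set that contains p_i→p_{i+1} is settled for Th₁(0), since this formula is the antecedent of a tail of G. The set that contains p_i is settled for Th₁(i) by induction. So {G,p_{i+1}} is settled for Th₁(i+1).

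Now G has the tail X(p_n, p_{n+1}, p₀) and hence the part p_n. Thus {G} is settled for Th₁(n). For n = 1, G is X-shaped, and Lemma 5(ii) gives a proof with one branching. For n ≥ 2 it gives a proof with at most n+1.

For G = *Simp*, the parts p and G show that {G} is settled for Th₁(0), and Lemma 5(ii) applies.

For G = *Peirce*, take M as in Lemma 5(ii). The X-formula M→Λ→Λ→G has the initial link (Λ→G) ∼ (Λ→Λ→G). Rule (L1) gives p ∼ p, and (L2) gives ((p→q)→p) ∼ p. So the antecedent of the part G is a clash, and M→Λ→Λ→G is a prime theorem. Detaching M and applying (Min) twice proves G with one branching. ∎

**Proof of Theorem 11.** Let G = Frege_n. Put Q_{n+1} = r and Q_i = q_i→Q_{i+1} for 1 ≤ i ≤ n.

*Lower bound.* Put B₀ = Q₁ and B_i = q_i for 1 ≤ i ≤ n, and let g_i = p→B_i. For 0 ≤ i ≤ n, let v_i be the g_i-valuation that makes p true, r false, and q_j true exactly for j ≠ i. Other variables receive arbitrary values. Then

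(6) B_i is true under v_j whenever j ≠ i.

For i = 0 this holds because Q₁ has the tail Q_j, whose antecedent is false under v_j.

By (6) and Definition 8, all of g₀,…,g_n are true under each v_i. No B_i is a tail of G, so by (Φ2) no tail of G lies in Φ(g_i). Hence G is false under all n+1 valuations.

For a formula F, let μ(F) be the set of indices i such that F is false under v_i. By Lemma 9, μ(F) is empty if F is a prime theorem. For any formulas A and C we have

(7) |μ(C)| ≤ 1, or μ(C) ⊆ μ(A→C) ∪ μ(A).

Indeed, if A→C lies in no Φ(g_i), the inclusion follows from the truth table of implication. If A→C ∈ Φ(g_i), then B_i is a tail of C by (Φ2), and (6) gives μ(C) ⊆ {i}.

We show by induction on d that if d proves F and has m 2-branchings, then |μ(F)| ≤ m+1. This is clear for d = 1. Let d = D(d₁,d₂), where d₁ and d₂ have m₁ and m₂ 2-branchings. We may assume that the inclusion in (7) holds for the last step. If one of the two subproofs is prime, its premise contributes no index, and the induction hypothesis for the other suffices. Otherwise the root is a 2-branching, and

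|μ(F)| ≤ (m₁+1) + (m₂+1) = m+1.

As |μ(G)| = n+1, every proof of G has at least n 2-branchings.

*Upper bound.* The sets {G,p} and {G,g_i} are settled for Th₁(0), because p and g_i are antecedents of tails of G. A split on p over B_i shows that {G,B_i} is settled for Th₂(0), for 0 ≤ i ≤ n.

It follows by induction that {G,Q_{i+1}} is settled for Th₂(i). The case i = 0 concerns {G,B₀}. For i ≥ 1, split on q_i over Q_{i+1}. The resulting sets contain {G,Q_i} and {G,B_i}, and the split adds at most one 2-branching.

Since Q_{n+1} = r is a part of G, the set {G} is settled for Th₂(n). The extraction by Lemma 5(ii) uses only prime minor premises and so adds no 2-branching. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 12.** A detachment with one premise in Th₁(0) and the other in Th₂(0) has its conclusion in Th₂(0). So *Id* ∈ Th₂(0) by Lemma 5(i) and (ii).

Let G = *Comp*. By Lemma 5(i), the sets {G,p}, {G, p→q} and {G, q→r} are settled for Th₁(0). A split on p over q settles {G,q} for Th₂(0). A split on q over r then settles {G} for Th₂(0). By Lemma 5(ii), *Comp* ∈ Th₂(0).

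Fix proofs d_I of *Id* and d_B of *Comp* of rank at most 2. Define

d∘1 := D(d,1),  d∘D(e₁,e₂) := (D(d_B,d)∘e₁)∘e₂.

If d proves A→C and e proves A, then d∘e proves C. This follows by induction on e. In the compound case, let e₁ prove A′→A and let e₂ prove A′. Then D(d_B,d) proves (A′→A)→A′→C, and the induction hypothesis applies twice.

Now let e have tree size t and prove A. Then d_I∘e proves A. It arises from d_I by t+1 steps with the side proof 1 and t steps with the side proof d_B. So its tree size is O(t+1). As d_I and all side proofs have rank at most 2, its rank is at most 3. ∎

**Proof of Theorem 13.** The σ_i are tautologies. So the second and third antecedents of *Pack* together imply b, and the first then implies w. Hence *Pack* is a tautology.

Here Λ still denotes instances of *Łukasiewicz*. Call a formula T→Λ a *padding*. Call T₁→T₂→T₃→A a *code of A* if the T_i are paddings. The instances of *Pack* include all formulas

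(8) (O→W)→U→V→W,

where U is a code of A→B, V is a code of A, and O = T₁→T₂→T₃→B with arbitrary formulas T_i.

Every Λ has a code that is an instance of *Pack*. To see this, fix Λ₀, put N = Λ₀→Λ₀, and let

E_S := N→(N→Λ₀)→N→S→Λ₀.

This is a code of S→Λ₀. It is also a padding, since its consequent is the instance of *Łukasiewicz* with P = Q = R = Λ₀. Take U = E_N, a code of N→Λ₀, and V = E_{Λ₀}, a code of N. Take O = N→N→N→Λ₀ and W = Λ. Then (8) is a code of Λ.

Call A *removable in m steps* if, for every W, each proof of A→W from *Pack* extends to a proof of W by m steps that have the axiom *Pack* as one premise. Instances of *Pack* are removable in one step.

Let e prove B from *Łukasiewicz* with tree size t. We claim that some code of B is removable in 2t+1 steps, and that for t ≥ 1 this holds for every formula O = T₁→T₂→T₃→B.

The case t = 0 was just shown. For e = D(e₁,e₂), with subproofs of tree sizes t₁ and t₂, induction provides removable codes U of A→B and V of A. From O→W, one step with the major premise (8) gives U→V→W. Removing U and V gives W. The total is 1 + (2t₁+1) + (2t₂+1) = 2t+1 steps, which proves the claim.

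Finally, let G have a proof of tree size t ≥ 1. Each Λ has the form (P→Q)→R, so there is a formula B such that Λ→B is also an instance of *Łukasiewicz*. Choose instances U and V of *Pack* that are codes of Λ→B and of Λ. Put

O = N→N→N→B,  W = *Pack*→*Pack*→G,

and start from the instance (8). Its antecedent O→W has the form T₁→T₂→T₃→G, so it is removable in 2t+1 steps. Removing U, V and the two copies of *Pack* takes four more steps. The result is a prime proof of G of size 2t+5.

Every implicational tautology has a proof e from *Łukasiewicz* [8], and hence the compound proof D(d_I,e). This gives the last statement. ∎
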